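\documentclass[10pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[colorlinks=true,allcolors=black]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\spanop}{span}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{^{\top}}
\newcommand{\F}{\mathcal F}
\newcommand{\Tri}{\mathcal T}
\newcommand{\Lip}{\mathrm{Lip}}

\title{Exponential Worst-Case Dimension of Linear-Filter State Parametrization for Continuous-Time Nonlinear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

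\begin{document}
\maketitle

\begin{abstract}
Continuous-time output feedback learning replaces the unmeasured state by linearly filtered inputs and outputs. For a minimal linear plant with $n$ states and $m$ inputs, $n(m+1)$ filtered components suffice. This article studies the corresponding dimension for nonlinear control-affine plants, with bounded states, arbitrary bounded measurable inputs, noise-free measurements, and an arbitrary nonlinear readout. We construct a plant-independent family of filters, each consisting of fewer than $(m+p)4^n$ output samples and input integrals on a Cantor-type set of delays. Its error tends to zero for every real-analytic $p$-output plant that is observable for every input on every interval. Exponential growth is unavoidable. For Lipschitz single-output plants in triangular form, the least dimension at which linear filters reach arbitrary uniform accuracy lies between $m(2^{n-1}-1)$ and $m(2^{n-1}-1)+2^{n-1}$. One explicit bilinear plant with $2n$ inputs needs at least $2^{n-1}-1$ components even when it is known. Stable time-invariant filters with $N$ states do worse on the triangular class: for $n\ge3$ no fixed $N$ gives arbitrary accuracy, and if also $m\ge4$ their best worst-case error has exact order $1/N$.
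\end{abstract}

\section{Introduction}
Optimal feedback laws are functions of the state, and computing them normally requires a model. Adaptive dynamic programming removes the need for the model by integrating the Bellman equation along measured trajectories, for both linear and nonlinear plants~\cite{JJ12,JJ14}. The resulting equations hold under any exploration input, but they involve the full state.

For linear plants, Rizvi and Lin~\cite{RL} replaced the state by the state $z$ of a stable filter bank driven by the input and output. The bank does not depend on the plant, and after a transient $x=Mz$ holds for every input. This parametrization underlies several recent designs~\cite{LLH,Bosso}. Chen, Liu, Wang, Lin, and Fu~\cite{Chen1} proved that only $n(m+1)$ components of $z$ are independent, and later generated a vector of that size directly~\cite{Chen2}. The extension to nonlinear plants is posed as future work in~\cite{Chen1}. Its first requirement is a filtered vector that determines the state.

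Several theories suggest that a vector of size linear in $n$ should still be enough. Without inputs, $2n+1$ output samples generically determine the state~\cite{Takens,Aeyels}, and there are versions for forced discrete-time systems~\cite{Stark}. Kazantzis--Kravaris/Luenberger observers recover the state of an autonomous plant from a linear filter and a static readout~\cite{KK,AP}. With inputs, however, the readout depends on the input history~\cite{BA}, unless the input comes from a finite-dimensional generator~\cite{SBM,BF}. Derivatives of inputs and outputs give an embedding when the inputs are smooth~\cite{GK}. Linear filters with nonlinear readouts approximate fading-memory operators when their dimension grows with the accuracy~\cite{BC}. Lower bounds on the number of fixed filters have recently been given for the prediction of linear systems~\cite{RAH}.

These results leave two questions open for nonlinear plants driven by arbitrary bounded inputs. Can a fixed number of linear functionals of the past give the state to any accuracy? If so, how many are needed?

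This article answers both questions for noise-free trajectories in a compact box. Theorem~\ref{thm:upper} shows that a fixed number suffices for every analytic plant that is observable for every input on every interval. The delays form a finite stage of a Cantor set, so their number doubles with each differentiation needed to observe the state. Theorem~\ref{thm:lower} shows that no linear filter avoids this doubling. On the Lipschitz triangular class used in high-gain observer theory, the number of input integrals in our construction is itself a lower bound on the dimension. Theorem~\ref{thm:rational} treats finite-dimensional time-invariant banks such as those of~\cite{RL,Chen1,Chen2}. On the same class, with $n\ge3$, no tuning of a bank of fixed size drives the error to zero. With $m\ge4$, the conventional bank with poles $-1,\dots,-L$ attains the best possible order $1/N$.

Section~2 defines the filters and their error. Section~3 proves the three theorems, and Section~4 applies the parametrization to the Bellman equation. Section~5 gives an example and Section~6 concludes. Three technical lemmas are proved in the appendices.

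\emph{Notation:} For vectors, $|\cdot|$ is the maximum norm. The $L^1$ norm of a vector function is the sum of the $L^1$ norms of its entries. The set $\Lip$ consists of the $1$-Lipschitz functions from $[0,1]$ to $[-1,1]$. For an interval $I$, $|I|$ is its length, $a_I$ its midpoint, and $\rho_I(\tau)=\dist(\tau,\R\setminus I)$. The shift matrix $A$ is given by $(Ax)_i=x_{i+1}$, with $x_{n+1}=0$. We write $e_i$ for the coordinate vectors and set $\sgn0=1$. The constant $C$ may change from line to line.

\section{Preliminaries}
Consider the plant
\begin{equation}\label{eq:plant}
\Sigma:\qquad \dot x=f(x)+g(x)u,\qquad y=h(x)\in\R^p,
\end{equation}
with $x\in X=[-1,1]^n$, $u\in U=[-1,1]^m$, and $f,g,h$ Lipschitz on $X$. Other boxes reduce to these by scaling. A \emph{trajectory} is a measurable $U$-valued input together with an $X$-valued solution, both defined on $(-\infty,0]$. The following assumptions are used only where stated.

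\begin{assumption}\label{as:an}
The maps $f,g,h$ are real analytic on a neighborhood of $X$.
\end{assumption}
\begin{assumption}\label{as:obs}
Two solutions in $X$ with the same $U$-valued input and the same output on an interval of positive length coincide on that interval.
\end{assumption}

\subsection{Model-Free Optimal Control Using State Feedback}
Let the running cost be $Q(y)+u\T Ru$ with $R=R\T>0$. Suppose that a Lipschitz policy $\pi_k$ and a function $V_k$ with Lipschitz gradient satisfy $\nabla V_k\T(f+g\pi_k)+Q(h)+\pi_k\T R\pi_k=0$ on $X$. Put $\pi_{k+1}=-\frac12R^{-1}g\T\nabla V_k$. Along every trajectory,
\begin{equation}\label{eq:bellman}
V_k(x(t_2))-V_k(x(t_1))=-\int_{t_1}^{t_2}\big[Q(y)+\pi_k\T R\pi_k+2\pi_{k+1}\T R(u-\pi_k)\big]dt .
\end{equation}
This is the off-policy equation of~\cite{JJ14}. It contains no model, but its unknowns are functions of $x$.

\subsection{Filter-Based State Parametrization}
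A \emph{linear filter} $\F$ of dimension $N$ assigns to each trajectory the vector
\begin{equation}\label{eq:filter}
z=\int_0^\infty\Gamma(\tau)u(-\tau)\,d\tau+\int_{[0,\infty)}\mu(d\tau)\,y(-\tau)\in\R^N,
\end{equation}
where $\Gamma$ is an integrable matrix function and $\mu$ is a finite signed matrix measure. This covers output samples, moving averages, the state of a linear time-varying filter at a given instant, and any linear compression of these. We call $\F$ \emph{rational} if $z$ is the steady state of
\begin{equation}\label{eq:rational}
\dot z=Fz+G_uu+G_yy,\qquad F\in\R^{N\times N}\text{ Hurwitz}.
\end{equation}
The conventional bank~\cite{RL,Chen1} is the rational filter that applies $s^r/\Lambda(s)$, $0\le r<\deg\Lambda$, to each channel.

The \emph{ambiguity} $e(\F,\Sigma)$ is the supremum of $|x(0)-x'(0)|$ over pairs of trajectories with the same $z$. It measures the accuracy of the best readout, which may depend on the plant.

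\begin{lemma}\label{lem:readout}
Every map $\phi:\R^N\to\R^n$ has $\sup|x(0)-\phi(z)|\ge e(\F,\Sigma)/2$, the supremum being over trajectories. For every $\eta>0$, some Lipschitz $\phi:\R^N\to X$ has $\sup|x(0)-\phi(z)|\le e(\F,\Sigma)+\eta$.
\end{lemma}
\begin{proof}
The first claim is the triangle inequality. Any sequence of trajectories has a subsequence whose inputs converge weakly$^*$ and whose states converge locally uniformly. The limit is a trajectory because~\eqref{eq:plant} is affine in $u$. Hence the pairs $(z,x(0))$ form a compact set. For each such pair $(z_0,x_0)$, all states lying over some neighborhood of $z_0$ are therefore within $e(\F,\Sigma)+\eta$ of $x_0$. Combine finitely many of these values $x_0$ by a smooth partition of unity.
\end{proof}

\section{Dimension of Filtered Input--Output Parametrizations}

\subsection{Problem Formulation}
Let $\Tri_{n,m}$ be the class of single-output plants
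\begin{equation}\label{eq:tri}
\dot x_i=x_{i+1}+f_i(x_1,\dots,x_i)+\sum_{l=1}^m g_{il}(x_1,\dots,x_i)u_l,\quad i=1,\dots,n,\qquad y=x_1,
\end{equation}
in which all $f_i$ and $g_{il}$ are $1$-Lipschitz and bounded by $1$. This is the normal form of uniformly observable systems~\cite{GB,GHO}. Its members satisfy Assumption~\ref{as:obs}, since the $i$th equation determines $x_{i+1}$. The class $\Tri_{n,2n}$ contains the bilinear plant
\begin{equation}\label{eq:bil}
\Sigma_n:\qquad \dot x_i=x_{i+1}+u_i+x_iu_{n+i},\quad i=1,\dots,n,\qquad y=x_1 .
\end{equation}

\begin{problem}[Dimension of the Nonlinear Parametrization]
Decide whether plant-independent linear filters of fixed dimension can make the ambiguity arbitrarily small. In particular, estimate
\[
N^*(n,m)=\inf\Big\{N:\ \inf_{\dim\F=N}\ \sup_{\Sigma\in\Tri_{n,m}}e(\F,\Sigma)=0\Big\}.
\]
\end{problem}

\subsection{Delay Filters of Fixed Dimension}
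Fix $0<\varepsilon\le1/2$, $\kappa\ge2$, and $k\ge1$. Define the delays
\[
T_k=\Big\{\textstyle\sum_{j=0}^{k-2}\sigma_j\varepsilon^{\kappa^j}:\ \sigma_j\in\{0,1\}\Big\}\subset[0,2\varepsilon].
\]
The filter $\F_{k,\varepsilon,\kappa}$ has the components
\begin{equation}\label{eq:cantor}
y(-\tau),\quad\tau\in T_k,\qquad\qquad\int_{-\tau}^0u(t)\,dt,\quad\tau\in T_k\setminus\{0\}.
\end{equation}
Its dimension is $p2^{k-1}+m(2^{k-1}-1)$, whatever $\varepsilon$ and $\kappa$ are.

To analyze it, we track the pairs of states that have not yet been told apart. For $a=(x,x')\in X^2$ and $v\in U$, let $\Phi(a,v)=(f(x)+g(x)v,\ f(x')+g(x')v)$. Let $\Delta$ be the diagonal of $X^2$, and set $Z_1=\{a\in X^2:h(x)=h(x')\}$. Define $Z_{j+1}$ as the set of $a\in Z_j$ for which there exist $v\in U$, points $a_i,\tilde a_i\in Z_j$, and numbers $s_i\downarrow0$ with
\begin{equation}\label{eq:secant}
a_i\to a,\qquad (a_i-\tilde a_i)/s_i\to\Phi(a,v).
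\end{equation}
A diagonal argument shows that each $Z_j$ is compact. Each contains the diagonal points over the interior of $X$, and hence all of $\Delta$. Put
\[
\omega_j(r)=\sup\Big\{\dist(a,Z_{j+1}):\ a,\tilde a\in Z_j,\ v\in U,\ 0<s\le r,\ \big|\tfrac{a-\tilde a}{s}-\Phi(a,v)\big|\le r\Big\}.
\]

We use the o-minimal structure $\R_{\rm an}$~\cite{DM}. Sets and functions specified by first-order formulas in polynomials and restricted analytic functions are definable in it. Definable families of nonempty sets have definable selections. A definable set splits into finitely many $C^2$ manifolds on which a given definable function is $C^1$. The frontier $\overline Y\setminus Y$ of a nonempty definable set $Y$ has smaller dimension than $Y$. Finally, a definable function that tends to zero as $r\downarrow0$ is $O(r^\alpha)$ for some $\alpha>0$. Stratification arguments of the following kind appear in the work of Sussmann~\cite{Sus} and of Gauthier and Kupka~\cite{GK}.

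\begin{lemma}\label{lem:strata}
Under Assumptions~\ref{as:an} and~\ref{as:obs}, $Z_\ell=\Delta$ for some $\ell\le2n+1$. Moreover, there are $C$ and $\alpha\in(0,1]$ such that $\omega_j(r)\le Cr^\alpha$ for all $j<\ell$ and $r>0$.
\end{lemma}
\begin{proof}
The sets $Y_j=Z_j\setminus\Delta$ and the functions $\omega_j$ are definable. By Assumption~\ref{as:obs}, $h$ is not constant on any open subset of $X$, so $\dim Y_1\le2n-1$.

Suppose that $Y_{j+1}\ne\emptyset$ and $\dim Y_{j+1}=\dim Y_j=d$. Select a definable $v(a)$ satisfying~\eqref{eq:secant} for $a\in Y_{j+1}$. Remove from $Y_{j+1}$ the frontier of $Y_j\setminus Y_{j+1}$. Remove also the points near which $Y_{j+1}$ is not a $d$-dimensional $C^2$ manifold on which $v$ is $C^1$. Only a set of smaller dimension has been removed. Near a remaining point, $Z_j$ coincides with such a manifold.

Limits of secants of this manifold are tangent to it, so $a\mapsto\Phi(a,v(a))$ is a $C^1$ vector field on it. An integral curve, constant if $d=0$, is a pair of distinct solutions with a common input and a common output. This contradicts Assumption~\ref{as:obs}. Thus the dimension drops at each step, and $Y_{2n+1}=\emptyset$.

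By compactness and the definition of $Z_{j+1}$, $\omega_j(r)\to0$ as $r\downarrow0$. Since $\omega_j$ is definable and bounded, the power bound follows.
\end{proof}

\begin{theorem}\label{thm:upper}
\begin{enumerate}
\item[(a)] Let $\Sigma$ satisfy Assumptions~\ref{as:an} and~\ref{as:obs}. There are $\ell\le2n+1$, $\alpha\in(0,1]$, and $C$, depending on $\Sigma$, such that
\[
e(\F_{k,\varepsilon,\kappa},\Sigma)\le C\varepsilon^\alpha\qquad\text{for all }k\ge\ell,\ \kappa\ge2/\alpha,\ 0<\varepsilon\le1/2 .
\]
In particular, the choice $k=2n+1$, $\kappa=\max\{2,\ln(1/\varepsilon)\}$ gives one family of filters, of dimension $(m+p)4^n-m$, whose ambiguity tends to zero with $\varepsilon$ for every such plant.
\item[(b)] For every $\Sigma\in\Tri_{n,m}$, $e(\F_{n,\varepsilon,2},\Sigma)\le C\varepsilon$, where $C$ depends only on $n$ and $m$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Since $T_\ell\subset T_k$, we may take $k=\ell$. Put $d_j=\varepsilon^{\kappa^{\ell-1-j}}$ for $1\le j<\ell$, so that $d_{\ell-1}=\varepsilon$ and $d_j=d_{j+1}^\kappa$. Take two trajectories with the same $z$, and write $a(t)=(x(t),x'(t))$. Let $E_j$ be the maximum of $\dist(a(-\tau),Z_j)$ over all subset sums $\tau$ of $d_j,\dots,d_{\ell-1}$. The output samples agree, so $E_1=0$.

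Let $\tau$ be a subset sum of $d_{j+1},\dots,d_{\ell-1}$. Both $\tau$ and $\tau+d_j$ lie in $T_\ell$. The two inputs therefore have the same mean $v\in U$ on $[-\tau-d_j,-\tau]$. Integrating~\eqref{eq:plant} over this interval gives
\[
|a(-\tau)-a(-\tau-d_j)-d_j\Phi(a(-\tau),v)|\le Cd_j^2 .
\]
Replace $a(-\tau)$ and $a(-\tau-d_j)$ by nearest points of $Z_j$. Each moves by at most $E_j$, so
\begin{equation}\label{eq:rec}
E_{j+1}\le E_j+\omega_j\big(C(d_j+E_j/d_j)\big).
\end{equation}
If $E_j\le Cd_j^2$, then~\eqref{eq:rec} gives $E_{j+1}\le Cd_j^\alpha$. For $j+1<\ell$ this is at most $Cd_{j+1}^2$, because $\kappa\alpha\ge2$. By induction $E_\ell\le C\varepsilon^\alpha$, with $C$ independent of $\varepsilon$ and $\kappa$. Since $Z_\ell=\Delta$, we have $|x(0)-x'(0)|\le2E_\ell$.

(b) Use instead the sets $Z_j=\{(x,x')\in X^2:x_i=x_i'\text{ for }i\le j\}$, for which $Z_n=\Delta$. In the definition of $\omega_j(r)$, comparing the $j$th equation of~\eqref{eq:tri} for the two states gives $|x_{j+1}-x'_{j+1}|\le2r$. Hence $\omega_j(r)\le r$, and the argument above applies with $\ell=n$ and $\alpha=1$.
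\end{proof}

\begin{remark}
The proof uses the trajectories only on $[-2\varepsilon,0]$. For parametrizations from arbitrarily short windows, Assumption~\ref{as:obs} is also necessary, since a pair violating it produces identical data on a whole interval.
\end{remark}

\subsection{General Linear Filters}
We now show that the doubling in~\eqref{eq:cantor} is forced. The argument has three parts. We embed a family of time-varying linear systems in the nonlinear class. We then extract one kernel that serves the whole family. Finally, we count the independent tests that this kernel imposes. Throughout, $n\ge2$.

Let $b$ be an $n\times m$ matrix function with entries in $\Lip$ and rows $b_1,\dots,b_n$. For measurable $w:[0,1]\to U$, define
\begin{equation}\label{eq:ltv}
\dot\xi(t)=A\xi(t)+b(-t)w(-t),\qquad t\in[-1,0],\qquad\xi(-1)=0 .
\end{equation}
Extend $\xi$ and $w$ by zero.

\begin{lemma}\label{lem:embed}
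\begin{enumerate}
\item[(a)] Some plant in $\Tri_{n,m}$ has two trajectories whose inputs differ by $w(-t)/(3m)$ and whose states differ by $\xi/(24m)$. If $b(1)=0$, this remains true for any measurable $U$-valued extension of $w$ to $(1,\infty)$.
\item[(b)] If $b$ is $n\times n$ and diagonal, then $\Sigma_n$ has two trajectories whose inputs differ by $\col(0,w(-t))$ and whose states differ by $\xi/8$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We have $|\xi|\le2m$ and $|\dot\xi|\le3m$. Let $f_1(y)=\min\{1/4,\max\{0,y+3/4\}\}$ and $f_i=0$ for $i>1$. With zero input there is a trajectory $x=(x_1,0,\dots,0)$ with $x_1(t)=t/4$ on $[-1,0]$. Put $x'=x+\xi/(24m)$. On $[-1,0]$, $x_1'$ increases from $-1/4$ with slope at least $1/8$. Hence $g(x_1'(t))=b(-t)/8$ defines a matrix function of the output with $1$-Lipschitz entries. Extend it by constants on both sides. Then $x'$ is generated by the input $w(-t)/(3m)$. If $b(1)=0$, then $g$ vanishes along the trajectory before time $-1$, so the earlier input has no effect.

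(b) Now $|\xi|\le2$ and $|\dot\xi|\le3$. Let $\beta(t)$ be the diagonal of $b(-t)$, held constant for $t\le-1$. Put $x'=\beta/8$, $x=(\beta-\xi)/8$, and $v=\dot x-Ax$, so that $|v|\le7/8$. The inputs $\col(v,0)$ and $\col(v,w(-t))$ generate $x$ and $x'$.
\end{proof}

Fix a linear filter $\F$ of dimension $N$. We treat two cases together.
\begin{itemize}
\item \emph{Case I:} $\mathcal B$ is the set of all $b$ as above, and $\delta=24m\sup_{\Sigma\in\Tri_{n,m}}e(\F,\Sigma)$. Every pair $(j,l)$ with $0\le j<n$ and $1\le l\le m$ is called admissible.
\item \emph{Case II:} $\mathcal B$ is the set of diagonal $n\times n$ functions $b$, and $\delta=8e(\F,\Sigma_n)$. The admissible pairs are $(j,n-j)$, $0\le j<n$.
\end{itemize}
For $c\in\R^N$, let $\gamma_c=8c\T\Gamma$, keeping only the last $n$ columns in Case~II. On $[0,1]$ define
\begin{equation}\label{eq:K}
K_c(\tau)=1-\int_{[0,\tau]}\frac{(\tau-\sigma)^{n-1}}{(n-1)!}\,c\T\mu(d\sigma),\qquad r(c,b)=\sum_{j=0}^{n-1}K_c^{(j)}b_{n-j}-\gamma_c .
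\end{equation}
The derivatives of $K_c$ up to order $n-2$ are absolutely continuous, and $K_c^{(n-1)}$ is bounded. Also $K_c(0)=1$ and $K_c^{(j)}(0)=0$ for $1\le j\le n-2$.

Solving~\eqref{eq:ltv} gives $\xi_n(0)=\int_0^1b_nw$ and $\xi_1(-\sigma)=\sum_i\int_\sigma^1\frac{(\tau-\sigma)^{i-1}}{(i-1)!}b_iw\,d\tau$. By Fubini's theorem,
\[
\int_0^1r(c,b)\,w\,d\tau=\xi_n(0)-c\T\zeta,
\]
where $\zeta$ is the difference of the two filtered vectors in Lemma~\ref{lem:embed}, multiplied by $24m$ in Case~I and by $8$ in Case~II. Write $r(c,b)=r_0(b)-\sum_kc_kr_k(b)$. Each $r_k$ is affine in $b$. If $\|w\|_\infty\le1$ and $w$ annihilates $r_1(b),\dots,r_N(b)$, then $\zeta=0$, and hence $|\xi_n(0)|\le\delta$. The Hahn--Banach theorem, used as in optimal recovery~\cite{MR}, gives
\begin{equation}\label{eq:dual}
\min_c\|r(c,b)\|_{L^1}\le\delta\qquad\text{for every }b\in\mathcal B .
\end{equation}

The minimizer in~\eqref{eq:dual} depends on $b$. The next lemma removes this dependence, modulo a subspace of dimension $N$. It is a quantitative form of Flanders' argument on spaces of matrices of bounded rank~\cite{Fl}, with a pivot of nearly maximal volume as in~\cite{GT}.

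\begin{lemma}\label{lem:volume}
Let $r_0,\dots,r_N$ be bounded affine maps from a convex set $\mathcal B$ to a real normed space. Put $r(c,b)=r_0(b)-\sum_{k\ge1}c_kr_k(b)$, and suppose that $\min_c\|r(c,b)\|\le\delta$ for all $b\in\mathcal B$. Then there are one vector $c$ and one subspace $W$ with $\dim W\le N$ such that $\dist(r(c,b),W)\le14(N+1)^3\delta$ for all $b\in\mathcal B$.
\end{lemma}
See Appendix~\ref{app:volume} for the proof. Take this $c$, and put $q_j=K_c^{(j)}$ and $\delta_1=28(N+1)^3\delta$. Consider $r(c,b)-r(c,0)$ for a matrix $b$ whose only nonzero entry is $\beta$, in position $(n-j,l)$. We obtain
\begin{equation}\label{eq:key}
\Big|\int_0^1\beta\,q_j\,w_l\,d\tau\Big|\le\delta_1\|w\|_\infty
\end{equation}
for every $\beta\in\Lip$, every admissible $(j,l)$, and every bounded $w$ that annihilates $W$.

The source of the exponential growth is the following lemma. Informally, the drop of $q_0$ creates a bump of $q_1$. Each bump of $q_j$ has two edges, and these are separate bumps of $q_{j+1}$.

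\begin{lemma}\label{lem:tree}
Let $k\ge1$, $M=2^k-1$, and $\theta=10^{-5}M^{-4}$. Let $q_0,\dots,q_{k-1}$ be absolutely continuous on $[0,1]$, with $\dot q_j=q_{j+1}$ for $j<k$. Assume $q_0(0)=1$ and $q_j(0)=0$ for $0<j<k$. Then there are nonoverlapping intervals $S_\nu$, levels $j_\nu\in\{0,\dots,k\}$, and nonnegative $\beta_\nu\in\Lip$, for $\nu=1,\dots,M$, such that
\begin{equation}\label{eq:dom}
\int_{S_\nu}\beta_\nu|q_{j_\nu}|-\sum_{\nu'\ne\nu}\int_{S_{\nu'}}\beta_\nu|q_{j_\nu}|\ge\theta\qquad\text{for every }\nu .
\end{equation}
\end{lemma}
See Appendix~\ref{app:tree} for the proof.

\begin{theorem}\label{thm:lower}
Let $n\ge2$, and let $\F$ be any linear filter~\eqref{eq:filter} of dimension $N$.
\begin{enumerate}
\item[(a)] If $N<m(2^{n-1}-1)$, then $\sup_{\Sigma\in\Tri_{n,m}}e(\F,\Sigma)\ge10^{-10}m^{-1}(N+1)^{-7}$.
\item[(b)] If $N<2^{n-1}-1$, then the plant~\eqref{eq:bil} satisfies $e(\F,\Sigma_n)\ge10^{-10}(N+1)^{-7}$.
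\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let $k\ge1$ be the least integer with $m(2^k-1)>N$. Then $k\le n-1$ and $M=2^k-1\le2N+1$. Apply Lemma~\ref{lem:tree} to $q_0,\dots,q_k$, and consider the functions
\begin{equation}\label{eq:test}
w=\sum_{\nu}v_\nu\,\sgn(q_{j_\nu})\mathbf 1_{S_\nu},\qquad v_\nu\in\R^m .
\end{equation}
They form a space of dimension $mM>N$, so a nonzero one annihilates $W$. Scale it so that the entries of the $v_\nu$ have modulus at most $1$ and one of them, say $(v_\nu)_l$, equals $1$. Comparing~\eqref{eq:key} for $(\beta_\nu,j_\nu,l)$ with~\eqref{eq:dom} gives $\delta_1\ge\theta$. Hence
\[
\delta\ge\frac{10^{-5}}{448(N+1)^7},
\]
and division by $24m$ proves the claim.

(b) Take the least $k$ with $2^k-1>N$, and restrict $v_\nu$ in~\eqref{eq:test} to multiples of $e_{n-j_\nu}$. The space has dimension $M>N$, and the selected pair $(j_\nu,l)$ is admissible. The same bound on $\delta$ follows.
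\end{proof}

Theorems~\ref{thm:upper}(b) and~\ref{thm:lower}(a) give the following.

\begin{corollary}\label{cor:main}
For all $n\ge2$ and $m\ge1$,
\[
m(2^{n-1}-1)\ \le\ N^*(n,m)\ \le\ m(2^{n-1}-1)+2^{n-1}.
\]
\end{corollary}

\begin{remark}
In Theorem~\ref{thm:lower}(a) the worst plant may depend on the filter. In part~(b) the plant is fixed and the filter may be designed for it. Thus no data-dependent linear reduction of a larger bank, including the pivoted QR selection of~\cite{Chen1}, escapes the bound. On the other hand, $\Sigma_n$ has a model-based nonlinear observer with $n$ states~\cite{GHO}. The exponential cost comes from processing the measured signals linearly.
\end{remark}

\subsection{Rational Filters}
The delays in~\eqref{eq:cantor} have no finite-dimensional realization of the form~\eqref{eq:rational}. To see how much this matters, we use inputs that a given rational filter cannot detect. Fix a smooth $\psi:\R\to[0,1]$ that is supported in $[1/2,4]$ and equals $1$ on $[1,2]$.

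\begin{lemma}\label{lem:packet}
For every Hurwitz $F\in\R^{N\times N}$ there is $\varphi\in C^1(\R;\mathbb C)$, vanishing for $\tau\le1/2$, such that
\[
\int_0^\infty e^{F\tau}\varphi(\tau)\,d\tau=0,\qquad\big||\varphi(\tau)|-e^{-\tau}\psi(\tau)\big|\le\tfrac12e^{-\tau},\qquad|\dot\varphi(\tau)|\le CNe^{-\tau},
\]
where $C$ is an absolute constant.
\end{lemma}
See Appendix~\ref{app:packet} for the proof.

\begin{theorem}\label{thm:rational}
Let $n\ge3$. There are constants $C,c_0>0$, depending only on $n$ and $m$, with the following properties.
\begin{enumerate}
\item[(a)] The conventional bank with $\Lambda(s)=(s+1)\cdots(s+L)$ and $N=L(m+1)$ satisfies $e(\F,\Sigma)\le C/N$ for every $\Sigma\in\Tri_{n,m}$.
\item[(b)] If $m\ge4$, every rational filter of dimension $N$ satisfies $e(\F,\Sigma)\ge c_0/N$ for some $\Sigma\in\Tri_{n,m}$. The two trajectories can be chosen with identical output histories.
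\item[(c)] For any $m\ge1$, every rational filter of dimension $N$ satisfies $\sup_{\Sigma\in\Tri_{n,m}}e(\F,\Sigma)\ge c_0N^{-6}$. If $m=2n$, it also satisfies $e(\F,\Sigma_n)\ge c_0N^{-6}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Fix a smooth function $\chi$ on $[0,1]$ that equals $1$ near $0$ and vanishes near $1$.

\smallskip
\textbf{Step 1: Proof of (a).}
Let $\tilde u,\tilde x,\tilde y$ be the differences of two trajectories with the same $z$. By partial fractions, $\tilde u(-\tau)$ and $\tilde y(-\tau)$ are orthogonal on $[0,\infty)$ to $e^{-\tau},\dots,e^{-L\tau}$. Let $\varphi$ be $1$-Lipschitz on $[0,\infty)$ and zero for $\tau\ge1$. Then $s\mapsto\varphi(-\ln s)/s$ is $C$-Lipschitz on $[0,1]$. Jackson's theorem gives a polynomial $P$ of degree less than $L$ with $|\varphi(\tau)-e^{-\tau}P(e^{-\tau})|\le Ce^{-\tau}/L$. Therefore
\begin{equation}\label{eq:weak}
\Big|\int\varphi(\tau)\tilde u(-\tau)\,d\tau\Big|+\Big|\int\varphi(\tau)\tilde y(-\tau)\,d\tau\Big|\le C/L .
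\end{equation}

By~\eqref{eq:tri}, $\dot{\tilde x}=(A+D(t))\tilde x+g(x')\tilde u$, where $D$ is measurable and lower triangular with entries bounded by $m+1$. Let $\Psi$ be the transition matrix of $A+D$, and put $k(t)=(1+t)\Psi(t,0)\T e_1$. Multiply the variation-of-constants formula for $\tilde y$ by $k$ and integrate over $[-1,0]$:
\[
\mathcal W\tilde x(0)=\int_{-1}^0k\,\tilde y\,dt+\int_{-1}^0\Big(\int_{-1}^sk(t)e_1\T\Psi(t,s)\,dt\Big)g(x'(s))\,\tilde u(s)\,ds,
\]
where $\mathcal W=\int_{-1}^0k(t)e_1\T\Psi(t,0)\,dt$. The kernels multiplying $\tilde y$ and $\tilde u$ are $C$-Lipschitz and vanish at $-1$. By~\eqref{eq:weak}, the right side has norm at most $C/L$.

The matrix $\mathcal W$ is positive definite, because a free solution with zero first component vanishes one component at a time. It depends continuously on $D$ in the weak$^*$ topology, and $D$ ranges over a weak$^*$ compact set. Hence $\mathcal W^{-1}$ is uniformly bounded, which proves~(a).

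\smallskip
\textbf{Step 2: Proof of (b).}
For $j\ge0$, let $\varphi_j$ be given by Lemma~\ref{lem:packet} for the matrix $2^{-j}F$. Sum the functions $\varphi_j(2^j\tau)$ separately over even and over odd $j$. Let $w:(0,\infty)\to\R^m$ consist of one half of the real and imaginary parts of these two sums, followed by zeros. The sums converge in $L^1$, so $\int_0^\infty e^{F\tau}G_uw\,d\tau=0$. The bounds of the lemma give $|w|\le1$ and $|\dot w(\tau)|\le CN/\tau$.

For $0<\tau\le1$, choose $j$ with $2^j\tau\in[1,2)$. In the sum containing $\varphi_j$, the earlier terms vanish and the later ones have arguments at least $4,16,\dots$. That sum has modulus at least $\frac12e^{-2}-\frac12\sum_{i\ge1}e^{-4^i}>1/20$. Hence $w\T w\ge1/1600$ on $(0,1]$.

Put $\eta(t)=c_1t\chi(-t)/N$. Let the only nonzero rows of $b$ be
\[
b_{n-2}(\tau)=-\eta(-\tau)\frac{w(\tau)\T}{w(\tau)\T w(\tau)},\qquad b_n(\tau)=\ddot\eta(-\tau)\frac{w(\tau)\T}{w(\tau)\T w(\tau)} .
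\]
The factors $\eta(-\tau)$ and $\ddot\eta(-\tau)$ are bounded by $Cc_1\tau/N$, and their derivatives by $Cc_1/N$. For a small absolute constant $c_1>0$, the entries of $b$ therefore lie in $\Lip$, and $b(1)=0$. The solution of~\eqref{eq:ltv} is $\xi=(0,\dots,0,\eta,\dot\eta)$. Lemma~\ref{lem:embed}(a) now gives two trajectories with the same output and the same $z$, whose final states differ by $c_1/(24mN)$.

\smallskip
\textbf{Step 3: Proof of (c).}
We use~\eqref{eq:key} in Case~I or~II, and fix $\theta>\delta_1$. Starting from $0$, cut off consecutive intervals $I$ with $\max_j\int\rho_I|q_j|=\theta$ for as long as possible. If there were $N+1$ of them, the argument at~\eqref{eq:test}, with $S_\nu=I$ and $\beta_\nu=\rho_I$, would give $\delta_1\ge\theta$. Thus $[0,1]$ splits into at most $N+1$ cells, each with $\int\rho_I|q_j|\le\theta$ for all $j$.

Let $q\in\{q_0,q_2\}$, $\rho=\rho_{[0,1]}$, and $J=\int\rho|q|$. By~\eqref{eq:K}, $q$ lies in the solution space of a constant-coefficient linear differential equation of order $d=N+n$. We need a Nikolskii-type inequality for this translation-invariant space (compare~\cite{BE}). Take an Auerbach basis $p_1,\dots,p_d$ for the norm of $L^1[0,r]$. Then $|\tilde q(s)|\le\|\tilde q\|_{L^1[0,r]}\sum_i|p_i(s)|$ for every $\tilde q$ in the space, and $\sum_i|p_i(s)|\le d/r$ for some $s\in[0,r]$. Translating and taking $r=\rho(\tau)/2$ gives
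\[
|q(\tau)|\le\frac dr\int_{\tau-r}^{\tau+r}|q|\le\frac{4dJ}{\rho(\tau)^2}.
\]

Let $s_0=1/(48d^2)$. For each interior cut point $t$, the set $\{\tau:|\tau-t|\le s_0\rho(\tau)\}$ satisfies $\int d\tau/\rho\le6s_0$. The union of these sets therefore contributes at most $24dNs_0J\le J/2$ to $J$. Outside this union, $\rho_I\ge s_0\rho$ on each cell $I$. Hence $J\le2(N+1)\theta/s_0\le96d^3\theta$.

Finally, $\varphi(\tau)=\tau\chi(\tau)$ satisfies $|\varphi|+|\ddot\varphi|\le C\rho$. Integration by parts gives
\[
1=q_0(0)=\int_0^1(\varphi q_2-\ddot\varphi q_0)\le Cd^3\theta .
\]
Letting $\theta\downarrow\delta_1$ yields $\delta\ge1/(Cd^6)$, which proves~(c).
\end{proof}

\section{Output Feedback Bellman Equations}
Let $z(t)$ denote the vector~\eqref{eq:cantor} formed at time $t$. For a plant covered by Theorem~\ref{thm:upper} and any $\eta>0$, Lemma~\ref{lem:readout} gives $\varepsilon>0$ and a Lipschitz $X$-valued readout $\phi$ such that
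\begin{equation}\label{eq:param}
|x(t)-\phi(z(t))|\le\eta
\end{equation}
along every trajectory. The dimension of $z$ does not depend on $\eta$.

\begin{proposition}
Assume~\eqref{eq:param}. The following hold with $C$ independent of $\eta$, $\varepsilon$, and the input.
\begin{enumerate}
\item[(a)] The functions $V_k\circ\phi$, $\pi_k\circ\phi$, and $\pi_{k+1}\circ\phi$, evaluated at $z$, satisfy~\eqref{eq:bellman} with residual at most $C\eta(1+t_2-t_1)$.
\item[(b)] Let $\pi:X\to U$ be Lipschitz, and continue a trajectory for $t\ge0$ by $u=\pi(\phi(z))$. Let $x^\pi$ be the solution under $u=\pi(x)$ from the same state. Then $|x(t)-x^\pi(t)|\le C\eta e^{Ct}$ as long as both remain in $X$.
\end{enumerate}
\end{proposition}
\begin{proof}
Part~(a) follows from~\eqref{eq:param}, since $V_k,\pi_k,\pi_{k+1}$ are bounded and Lipschitz on $X$. In part~(b), the loop is a retarded differential equation in $(x,\int u)$ with Lipschitz right side, so it has a unique solution. By~\eqref{eq:param}, this solution satisfies $\dot x=f(x)+g(x)\pi(x)+O(\eta)$. Gr\"onwall's inequality gives the bound.
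\end{proof}

\begin{remark}
The proposition concerns the representation of value functions and policies. It does not assert convergence of a least-squares iteration. Likewise, the lower bounds concern parametrizations valid for all bounded inputs, as $x=Mz$ is in the linear theory. They do not apply if the input is known to be constant between prescribed instants or to have uniformly bounded derivatives.
\end{remark}

\section{Illustrative Example}
Take $n=3$ and $\kappa=2$, so that $T_3=\{0,\varepsilon^2,\varepsilon,\varepsilon+\varepsilon^2\}$. Let $\bar u_d(t)$ be the mean of $u$ on $[t-d,t]$, and write $F_i(\cdot,v)=f_i+\sum_lg_{il}v_l$. For a plant~\eqref{eq:tri}, a readout is given by $\hat x_1=y(0)$ and
\begin{align*}
\hat x_2(t)&=\frac{y(t)-y(t-\varepsilon^2)}{\varepsilon^2}-F_1\big(y(t),\bar u_{\varepsilon^2}(t)\big),\qquad t\in\{0,-\varepsilon\},\\
\hat x_3&=\frac{\hat x_2(0)-\hat x_2(-\varepsilon)}{\varepsilon}-F_2\big(y(0),\hat x_2(0),\bar u_\varepsilon(0)\big),
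\end{align*}
with values clipped to $[-1,1]$. The error of $\hat x_2$ is $O(\varepsilon^2)$, so the error of $\hat x_3$ is $O(\varepsilon)$.

The equally spaced delays $\{0,\varepsilon,2\varepsilon\}$ fail for $\Sigma_3$. Hold the state at $(0,s\varepsilon/2,-s)$ until time $-2\varepsilon$, and apply zero input on $[-2\varepsilon,-\varepsilon]$. Then $y(-2\varepsilon)=y(-\varepsilon)=0$. On $[-\varepsilon,0]$, let $(u_1,u_4)$ take the values $(1,0)$, $(0,1)$, $(-1,0)$, $(0,-1)$ for equal times, with the other inputs zero. All recorded input integrals vanish, and
\[
y(0)=\varepsilon^2/16-s\varepsilon^2+O(\varepsilon^3).
\]
For some $s=1/16+O(\varepsilon)$, the data are therefore those of the plant at rest, although $x_3(0)=-s$. The Lie bracket of the two input fields imitates the effect of the hidden state. The same mechanism limits schemes for stochastic differential equations that use only the increments of the noise~\cite{CC}.

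Table~\ref{tab} compares the linear and nonlinear dimensions.

\begin{table}[ht]
\centering
\caption{Dimension of the filtered vector for $m=2$ and $p=1$}\label{tab}
\begin{tabular}{lccc}
\toprule
& $n=4$ & $n=6$ & $n=10$\\
\midrule
Linear plants, $n(m+1)$~\cite{Chen1} & 12 & 18 & 30\\
$\Tri_{n,2}$, lower bound of Corollary~\ref{cor:main} & 14 & 62 & 1022\\
$\Tri_{n,2}$, delay filter~\eqref{eq:cantor} & 22 & 94 & 1534\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
Filter-based state parametrization extends, to any prescribed accuracy and with a fixed number of components, to analytic plants that are observable for every input on every interval. On the Lipschitz triangular class the necessary number is of order $m2^n$. On that class, for $n\ge3$, finite-dimensional time-invariant banks must instead grow with the accuracy. The exact value of $N^*(n,m)$ and the sharp rate of rational filters for $m\le3$ remain open. The shortest delay in the construction is doubly exponentially small in its depth, so measurement noise needs a separate analysis. It also remains to decide whether plant-independent nonlinear filters can be substantially smaller.

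\appendix
\section{Proof of Lemma~\ref{lem:volume}}\label{app:volume}
Let $d$ be the largest dimension of $\spanop\{r_1(b),\dots,r_N(b)\}$ over $b\in\mathcal B$. If $d=0$, take $c=0$ and $W=\{0\}$. Otherwise, let $\sigma\in(0,\infty)$ be the supremum of $|\det[\lambda_i(r_{k_j}(b))]_{i,j=1}^d|$ over $b\in\mathcal B$, indices $k_j\ge1$, and linear functionals $\lambda_i$ of norm at most $1$. After relabeling, there are $b^*$ and $\lambda_1,\dots,\lambda_d$ such that
\[
D(b)=\det[\lambda_i(r_k(b))]_{i,k=1}^d\qquad\text{satisfies}\qquad|D(b^*)|\ge\sigma/2 .
\]
Let $W=\spanop\{r_1(b^*),\dots,r_d(b^*)\}$. Choose $c$, with $c_k=0$ for $k>d$, so that $\lambda_i(r(c,b^*))=0$ for $1\le i\le d$.

Let $\lambda_0$ be any functional of norm at most $1$ that vanishes on $W$, and put $P(b)=\det[\lambda_i(r_k(b))]_{i,k=0}^d$. We claim that
\begin{equation}\label{eq:minor}
|P(b)|\le(d+1)\sigma\delta\qquad\text{for all }b\in\mathcal B .
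\end{equation}
If $r_1(b),\dots,r_d(b)$ are dependent, then $P(b)=0$. Otherwise they span all $r_k(b)$ with $k\ge1$. Column operations then replace $r_0(b)$ by a vector of norm at most $\delta$, and expansion along that column gives~\eqref{eq:minor}.

Fix $b$, and regard $P$ and $D$ as polynomials in $s\in[0,1]$ along $b_s=b^*+s(b-b^*)$. Their degrees are at most $d+1$ and $d$. Markov's inequality for polynomials gives
\[
|\dot P(0)|\le2(d+1)^3\sigma\delta,\qquad|\dot D(0)|\le2d^2\sigma .
\]
Replacing $r_0(b_s)$ by $r(c,b_s)$ does not change $P$. After this replacement, all entries of row $0$ and column $0$ vanish at $s=0$, except possibly the corner entry $a(s)=\lambda_0(r(c,b_s))$. Hence $P(s)=a(s)D(s)+O(s^2)$, and
\[
|a(0)|\le2(d+1)\delta,\qquad|\dot a(0)|=\frac{|\dot P(0)-a(0)\dot D(0)|}{|D(0)|}\le12(d+1)^3\delta .
\]
Since $a$ is affine, $|\lambda_0(r(c,b))|=|a(1)|\le14(N+1)^3\delta$. Taking the supremum over $\lambda_0$ proves the lemma.\qed

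\section{Proof of Lemma~\ref{lem:tree}}\label{app:tree}
Put $\epsilon=96M^2\theta\le10^{-3}$.

\smallskip
\textbf{Step 1: A partition.}
Starting from $0$, cut off consecutive intervals $I$ with $\max_{j\le k}\int\rho_I|q_j|=\theta$ for as long as possible. If this produces $M$ intervals, take them as the $S_\nu$, with $\beta_\nu=\rho_{S_\nu}$ and $j_\nu$ a maximizing level. Then~\eqref{eq:dom} holds. Otherwise $[0,1]$ splits into at most $M$ \emph{cells} $I$ with
\begin{equation}\label{eq:cell}
\int\rho_I|q_j|\le\theta,\qquad0\le j\le k .
\end{equation}
For $j<k$, this implies
\begin{equation}\label{eq:flat}
\int_I|q_j-q_j(a_I)|\le\int\rho_I|q_{j+1}|\le\theta,\qquad\qquad|q_j(a_I)|\le6\theta/|I|^2 .
\end{equation}
The first bound is Fubini's theorem. The second follows from the first, from~\eqref{eq:cell}, and from $\int\rho_I=|I|^2/4$.

\smallskip
\textbf{Step 2: A binary tree.}
A \emph{node of level $j$}, $1\le j\le k$, consists of an interval $D$, one of its endpoints $a$, and numbers $H\ge1$ and $\lambda\le1$, such that:
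\begin{enumerate}
\item[(i)] $H\lambda\ge1/(4M)$, and each endpoint of $D$ is either $0$ or the midpoint of a cell of length at least $\lambda$;
\item[(ii)] $|q_{j-1}(a)|=H$, $|q_i(a)|\le H$ for $i<j$, and $|q_{j-1}|\le H/2$ at the other endpoint of $D$.
\end{enumerate}
The root has $j=1$, $a=0$, $H=1$, and $\lambda=1/M$. Its other endpoint is the midpoint of a longest cell, where $|q_0|\le6\theta M^2\le1/2$ by~\eqref{eq:flat}.

For each node we construct an interval $S\subset D$, lying within $\epsilon\lambda$ of an endpoint of a cell, such that
\begin{equation}\label{eq:node}
\int_S|q_j|\ge\frac H{16M},\qquad\int_S|q_i|\le360M\theta\quad\text{for }i<j .
\end{equation}
If $j<k$, we also construct two children.

Let $J\subset D$ run from $a$ to the first point at which $|q_{j-1}-q_{j-1}(a)|=H/2$. Such a point exists by~(ii). On $J$ we have $|q_{j-1}|\le3H/2$, and Taylor's formula gives $|q_i|\le5H$ for all $i<j$. Since $\int_J|q_j|\ge H/2$, some cell $I$ satisfies
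\begin{equation}\label{eq:mass}
\int_{I\cap J}|q_j|\ge H/(2M).
\end{equation}

\emph{Suppose $j=k$.} Put $r=4M\theta/H\le\epsilon\lambda$. By~\eqref{eq:cell}, the set where $\rho_I>r$ contributes at most $H/(4M)$ to~\eqref{eq:mass}. Hence some interval $S\subset I\cap J$, within distance $r$ of one endpoint of $I$, has $\int_S|q_j|\ge H/(8M)$. For $i<j$ we have $\int_S|q_i|\le5Hr=20M\theta$. This proves~\eqref{eq:node}.

\emph{Suppose $j<k$.} Put $H_+=|q_j(a_I)|$. From~\eqref{eq:flat} and~\eqref{eq:mass} we obtain, in turn,
\begin{equation}\label{eq:child}
H_+|I|\ge\frac H{4M},\qquad|I|\le\frac{24M\theta}H\le\epsilon\lambda,\qquad H_+\ge\frac{H^2}\epsilon .
\end{equation}
Since $|I|<\lambda$, no endpoint of $D$ is interior to $I$, so $I\subset D$. Also $\int_I|q_j|\le H_+|I|+\theta\le2H_+|I|$. Taylor's formula from a point of $I\cap J$ gives, on $I$ and for $i<j$,
\begin{equation}\label{eq:low}
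|q_i|\le\exp(1)\,\big(5H+2H_+|I|\big)\le60MH_+|I|\le H_+ .
\end{equation}
Let $S$ be the middle half of $I$. Then $\int_S|q_j|\ge H_+|I|/2-\theta\ge H/(16M)$. For $i<j$, \eqref{eq:low} and~\eqref{eq:flat} give $\int_S|q_i|\le60MH_+|I|^2\le360M\theta$. This proves~\eqref{eq:node}.

The children are the two parts into which $a_I$ divides $D$. Each has level $j+1$, distinguished endpoint $a_I$, and numbers $H_+$ and $|I|$. Property~(i) follows from~\eqref{eq:child}, and the conditions at $a_I$ in~(ii) follow from~\eqref{eq:low}. It remains to check an endpoint $s$ of $D$. If $s=0$, then $q_j(s)=0$. Otherwise,
\[
|q_j(s)|\le6\theta/\lambda^2\le\epsilon H^2\le\epsilon^2H_+\le H_+/2 .
\]
Thus both children are nodes, and the tree has $2^k-1=M$ nodes in total.

\smallskip
\textbf{Step 3: Diagonal dominance.}
For a node $\nu$ of level $j_\nu$, put $\beta_\nu=\max\{0,\lambda/8-\dist(\cdot,S_\nu)\}$ on $[0,1]$. Its support is an interval lying at distance less than $\lambda/4$ from an endpoint of a cell. It therefore misses the middle half of every cell of length at least $\lambda$. Two facts follow. The support misses $S_{\nu'}$ for every ancestor $\nu'$, and by~(i) it is contained in $D$.

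A node that is neither an ancestor nor a descendant of $\nu$ has an interval that does not overlap $D$. Hence the $S_\nu$ are nonoverlapping, and only descendants contribute to the sum in~\eqref{eq:dom}. Descendants have level greater than $j_\nu$. By~\eqref{eq:node}, the left side of~\eqref{eq:dom} is at least
\[
\frac\lambda8\cdot\frac H{16M}-\frac M8\cdot360M\theta\ \ge\ \frac1{512M^2}-45M^2\theta\ \ge\ \theta .
\]
This proves the lemma.\qed

\section{Proof of Lemma~\ref{lem:packet}}\label{app:packet}
Let $-\mu_1,\dots,-\mu_N$ be the eigenvalues of $F$, counted with multiplicity. Define the stable all-pass function
\[
B(s)=\prod_{k=1}^N\frac{s-\mu_k-1}{s+\bar\mu_k+1}.
\]
Let $v$ be its causal response to $e^{i\omega\tau}\psi(\tau)$, and put $\varphi=e^{-\tau}v$. Then $\varphi$ vanishes for $\tau\le1/2$. Its Laplace transform is $B(s+1)$ times an entire function, so it vanishes at each $\mu_k$ with the required multiplicity. Hence $\int_0^\infty e^{F\tau}\varphi\,d\tau=0$.

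With $\hat\psi$ the Fourier transform of $\psi$,
\begin{equation}\label{eq:fourier}
e^{-i\omega\tau}v(\tau)=\frac1{2\pi}\int B(i\omega+i\sigma)\hat\psi(\sigma)e^{i\sigma\tau}\,d\sigma .
\end{equation}
This differs from $B(i\omega)\psi(\tau)$ by at most
\[
E(\omega)=\frac1{2\pi}\int|B(i\omega+i\sigma)-B(i\omega)|\,|\hat\psi(\sigma)|\,d\sigma .
\]
On the imaginary axis, $B$ has modulus $1$ and total variation $2\pi N$. Therefore $\int_\R E(\omega)\,d\omega\le C_0N$, where $C_0=\int|\sigma\hat\psi(\sigma)|\,d\sigma$. Choose $\omega\in[0,2C_0N]$ with $E(\omega)\le1/2$. This gives the bound on $|\varphi|$. The function~\eqref{eq:fourier} and its derivative are bounded by absolute constants, so $|\dot\varphi|\le CNe^{-\tau}$.\qed

\end{document}
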